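# A faster exact algorithm for the minimum $k$-covering ball of a sample from any distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best known exact algorithms for the smallest ball covering $k$ of $m$ points in fixed dimension $n$ take about $mk^{n-1}$ steps. We give a randomized branch-and-bound algorithm whose expected time on independent points from any distribution is $O(m^{\epsilon}(mk^{n/2-1}+k^{\lceil n/2\rceil}))$, which is almost linear in the plane. The exponent $n/2$ cannot be lowered without also improving the worst-case bound.

## 1 Introduction

Let $\mathcal P=\{p_1,\dots,p_m\}$ be points of $\mathbb R^n$, with repetitions allowed and counted, and let $1\le k\le m$. The minimum $k$-covering ball problem is

$$MB_k(\mathcal P):\qquad \min\ r^2\quad\text{s.t.}\quad |\{i:\|p_i-x\|\le r\}|\ge k. \tag{1}$$

It is the version of the minimum covering ball problem that tolerates outliers. We denote its optimal radius by $r^*$ and put $\rho^*=(r^*)^2$.

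Cavaleiro and Alizadeh (2017a) accelerated the dual algorithm of Dearing and Zeck (2009) with a branch-and-bound method for (1) in mind. In their experiments with that method on random data (2017b), few dual iterations were needed per node. The hard instances were those with many nearly optimal balls, which force many nodes to be explored. This raises the question of how many substantially different nearly optimal balls a random sample can have, and what a search among them must cost.

Problem (1) is strongly NP-hard when $n$ is part of the input (Shenmaier 2015). For fixed $n$ it can be solved in time $O(m\log m+mk^{n-1}\log^2k)$ (Eppstein and Erickson 1994; Datta et al. 1995), and in the plane in expected time $O(mk)$ (Har-Peled and Mazumdar 2005). Faster methods exist when $m-k$ is small (Matoušek 1995), but to our knowledge the general exponent has not been improved. See Petručeņa (2026) for a recent account of the version with prescribed radius, which is 3SUM-hard already in the plane (Aronov and Har-Peled 2008).

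Approximation is cheaper. The radius can be approximated within any fixed factor in expected linear time (Har-Peled and Raichel 2015). For the related problem of finding a halfspace of maximum discrepancy, Matheny and Phillips (2021) obtain additive error $t$ in the count in time about $m+(m/t)^n$. This becomes $m^n$ again when an exact answer is required.

In this paper we show that sampling alone makes the exact problem much easier. The distribution is unknown to the algorithm and entirely arbitrary: it may have atoms, lie on a curve, or have infinitely many optimal balls. Up to factors $m^\epsilon$, the bounds are as follows.

| | Known worst-case bound | Sample from any distribution |
|---|---|---|
| $n=2$ | $mk$ | $m$ |
| $n$ even, or $k\le m^{2/3}$ | $mk^{n-1}$ | $mk^{n/2-1}$ |
| $n$ odd and $k>m^{2/3}$ | $mk^{n-1}$ | $k^{(n+1)/2}$ |

The same bounds hold for an adversarial point set from which one percent of the points is deleted at random. A reduction shows that lowering the exponent $n/2$ in the first two rows would lower the worst-case exponent. We do not know whether the third row can be improved. The algorithm has a small probability of error and large constants, and we make no claim about its practical speed.

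The main ingredient is an isolation theorem. With high probability, and for all radii at once, the balls that cover within $t$ points of the maximum for their radius fall into a bounded number of classes. Two balls of one class differ in only about $t^2$ points. Hence, once the search has reached precision $\sqrt k$, it continues only around a few balls.

Section 2 describes the search, and Section 3 proves the isolation theorem. Section 4 implements the search and bounds its cost. Section 5 contains the main theorem and the reduction.

The method also applies to linear classification. A halfspace with the fewest errors on $m$ labelled samples from any distribution can be found in expected time $O(m^{n/2+\epsilon})$, against $O(m^n)$ for the standard exact algorithm (see Matheny and Phillips 2021). We prove this at the end of Section 5.

## 2 The branch-and-bound algorithm

Throughout, $n\ge2$ and $\beta\in(0,1)$ are constants, $b=m^\beta$ and $h=\lceil n/2\rceil$. We assume that $m$ is large, since bounded instances can be solved by enumeration. The notation $f\lesssim g$ means $f\le b^{O(1)}g$, with an exponent that depends only on $n$. It absorbs constants and powers of $\log m$. The model of computation is the real RAM with floor function and random numbers. We write $\oplus$ for symmetric difference and call $|A\oplus A'|$ the *distance* between two sets.

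The algorithm branches on the space of balls. For $y=(x,z)\in\mathbb R^{n+1}$ define

$$\varphi(y)=z+\|x\|^2,\qquad H_p=\{y:\|p\|^2-2p^Tx\le z\},\qquad A(y)=\{p\in\mathcal P:y\in H_p\}.$$

Then $p\in A(y)$ if and only if $\|p-x\|^2\le\varphi(y)$. The balls of squared radius $\rho$ form the convex surface $S_\rho=\{y:\varphi(y)=\rho\}$. Let $\nu(\rho)=\max_{y\in S_\rho}|A(y)|$.

Let $U(y)$ be the interior of $\{y':A(y')=A(y)\}$. It contains $(x,z+\tau)$ for all small $\tau>0$, so $y$ lies in its closure. In particular, the sets $A(y)$ correspond to full-dimensional cells of an arrangement of $m$ hyperplanes, and there are at most $m^{n+2}$ of them.

For a closed full-dimensional simplex $\Delta\subset\mathbb R^{n+1}$ put

$$\operatorname{In}(\Delta)=\{p:\Delta\subseteq H_p\},\qquad \operatorname{Cr}(\Delta)=\{p:\partial H_p\text{ meets }\operatorname{int}\Delta\}.$$

We have $\operatorname{In}(\Delta)\subseteq A(y)$ for $y\in\Delta$, and $A(y)\subseteq \operatorname{In}(\Delta)\cup\operatorname{Cr}(\Delta)$ for $y\in\operatorname{int}\Delta$.

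### 2.1 Initialization

If some point occurs at least $k$ times, which sorting detects, then $r^*=0$ and we stop. Otherwise we compute $\bar r$ with $r^*\le\bar r\le2r^*$ in expected linear time (Har-Peled and Raichel 2015).

Divide $\mathbb R^n$ into a grid of cubes of side $\bar r$. For a cube with center $v$, the map

$$y\mapsto\left(\frac{x-v}{\bar r},\ \frac{\varphi(y)-\|x-v\|^2}{\bar r^2}\right)$$

is an affine bijection. The *root* of the cube is the preimage of a fixed simplex whose interior contains $[-1,1]^n\times[-n,1]$. Every $y$ with $x$ in the cube and $0\le\varphi(y)\le\bar r^2$ is interior to the root.

For a suitable constant $C_0$, every $y$ in the root satisfies
$$A(y)\subseteq\mathcal P_v:=\{p\in\mathcal P:\|p-v\|\le C_0\bar r\}.$$
Balls of radius $\bar r/3$ cover fewer than $k$ points, so $|\mathcal P_v|\le t_0:=C_1k$ for a constant $C_1\ge1$. We keep only the roots with $|\mathcal P_v|\ge k$. Each point belongs to $O(1)$ sets $\mathcal P_v$, so there are $O(m/k)$ roots, and they are found in time $O(m\log m)$.

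Put $t_j=t_0/b^j$, and let $J=O(1/\beta)$ be the first index with $t_J<1$. The roots form level $0$ of a forest of simplices with leaves at level $J$, in which the children of each node subdivide it. Each node below a root carries an estimate $e(\Delta)$. We require the following of every node $\Delta$ of level $j\ge1$:

$$|\operatorname{Cr}(\Delta)|\le t_j,\qquad \big|e(\Delta)-|\operatorname{In}(\Delta)|\big|\le t_j,\qquad e(\Delta)=|\operatorname{In}(\Delta)|\ \text{ if }j=J. \tag{2}$$

Section 4 constructs such a forest. Its nodes are generated only when needed.

### 2.2 Iteration

For $0\le\rho\le\bar r^2$, the procedure $\mathrm{Test}(\rho)$ decides whether $\rho^*\le\rho$. Let $\mathcal L_0$ be the set of roots. Iteration $j=1,\dots,J$ has three steps.

1. *Branching.* Generate the children of the nodes in $\mathcal L_{j-1}$. Those that meet $S_\rho$ are the candidates.
2. *Feasibility check.* If $j<J$ and a candidate has $e(\Delta)\ge k+t_j$, answer yes. If $j=J$, answer yes when a candidate has $e(\Delta)\ge k$, and no otherwise.
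3. *Pruning.* Let $\mathcal L_j$ be the set of candidates with $e(\Delta)\ge k-2t_j$.

**Lemma 1.** *Assume (2). If $|A(y)|\ge k$ and $\varphi(y)\le\bar r^2$, then there is a path $\Delta_0,\dots,\Delta_J$ from a root to a leaf such that all its nodes contain $y$, $\operatorname{In}(\Delta_J)=A(y)$, and $e(\Delta_j)\ge|A(y)|-2t_j$ for $j\ge1$.*

*Proof.* Say that $\Delta$ represents $y$ if $y$ is in the closure of $U(y)\cap\operatorname{int}\Delta$. In that case $y\in\Delta$ and $A(y)\subseteq\operatorname{In}(\Delta)\cup\operatorname{Cr}(\Delta)$. The root of a cube containing $x$ was kept, and it represents $y$. A node has finitely many children, and their interiors are together dense in it. So if a node represents $y$, one of its children does too. This gives the path, and (2) gives the remaining claims. ∎

The cost of the search is governed by the following property.

**Definition 1 (Isolated instance).** Let $K,\Gamma\ge1$. We call $\mathcal P$ *$(K,\Gamma)$-isolated* if, for all $\rho\ge0$ and $t\ge1$, the sets $A(y)$ with $y\in S_\rho$ and $|A(y)|\ge\nu(\rho)-t$ can be split into at most $K$ classes of diameter at most $\Gamma t^2$.

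**Lemma 2.** *Assume (2). Then $\mathrm{Test}(\rho)$ answers correctly. If iteration $j$, with $1\le j<J$, ends without an answer, then $|\operatorname{In}(\Delta)|\ge k-3t_j$ for all $\Delta\in\mathcal L_j$. If moreover $\mathcal P$ is $(K,\Gamma)$-isolated, then $\mathcal L_j$ splits into at most $K$ classes such that*
$$|A(y)\oplus A(y')|\le50\,\Gamma t_j^2$$
*whenever $y,y'$ are interior points of nodes of the same class.*

*Proof.* A candidate that causes the answer yes meets $S_\rho$ and has $|\operatorname{In}(\Delta)|\ge k$, so $\rho^*\le\rho$. Conversely, suppose $\nu(\rho)\ge k$, and apply Lemma 1 to a maximizer $y\in S_\rho$. No node of its path is pruned, so the answer is yes at iteration $J$ at the latest.

The same path shows that $\nu(\rho)<k+3t_j$ when iteration $j$ gives no answer. (This is trivial if $\nu(\rho)<k$.) For $\Delta\in\mathcal L_j$, (2) gives $|\operatorname{In}(\Delta)|\ge k-3t_j$. Choose $y_\Delta\in\Delta\cap S_\rho$. Then $|A(y_\Delta)|\ge\nu(\rho)-6t_j$ and $|A(y_\Delta)\setminus\operatorname{In}(\Delta)|\le6t_j$. Hence $|A(y)\oplus A(y_\Delta)|\le7t_j$ for all $y\in\operatorname{int}\Delta$.

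Classify the nodes by the class of $A(y_\Delta)$ in Definition 1, with $t=6t_j$. Since $t_j\ge1$, distances within a class are at most $36\Gamma t_j^2+14t_j\le50\Gamma t_j^2$. ∎

## 3 Isolation via change of measure

We now show that random deletions make every instance isolated. The argument uses no geometry, only the fact that balls cut out polynomially many subsets.

If two sets are at distance $D$, the difference of their counts fluctuates by about $\sqrt D$, so a tie within $t\ll\sqrt D$ is unlikely. Its probability can still be about $t/\sqrt D$, which is far too large for a union bound. We use averages of sets instead. A tie among many distant sets produces a great many distant averages, all nearly optimal (Lemma 3). On the other hand, if the distribution is tilted slightly towards a nearly optimal average, that average can be approximately recovered from the outcome. Different tilts thus lead to almost disjoint events, which bounds the expected number of such averages (Lemma 4).

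Gaps between the best solutions under continuous random weights were studied by Beier and Vöcking (2006). The use of linear independence among many nearly optimal solutions to obtain strong tail bounds is due to Röglin and Teng (2009). Small tilts of a product measure are a known route to anti-concentration; see Chatterjee (2019).

Fix positive integers $c$ and $C$. We use the following notation:

- $M$ is large in terms of $c,C,\beta$; also $0<\delta\le1/2$ and $t\ge1$;
- $P\subseteq[M]$ contains each element independently with probability $1-\delta$;
- $\mathcal F$ is a nonempty family of at most $M^c$ subsets of $[M]$;
- $\operatorname{Opt}_t(\mathcal F)=\{A\in\mathcal F:|A\cap P|\ge|A'\cap P|-t\text{ for all }A'\in\mathcal F\}$;
- $G=\lfloor M^{\beta/20}\rfloor$;
- $\ell=\lceil20(C+c+4)/\beta\rceil$, $L=2^\ell$ and $I=(c+1)(\ell+1)$, all three being constants.

In the next two lemmas we assume that every member of $\mathcal F$ is within distance $R$ of a fixed set $A_0$, where

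$$V:=\delta R\ge G^{16}t^2. \tag{3}$$

Encode $A\in\mathcal F$ by the indicator vector $a$ of $A\oplus A_0$, and let $u$ be the indicator vector of $A_0$. Let $X$ be the indicator vector of $P\oplus A_0$. Its entries are independent, each has mean $\delta$ or $1-\delta$, and

$$|A\cap P|-|A_0\cap P|=a^T(X-u).$$

Let $Q$ be the convex hull of the vectors $a$. Its points have entries in $[0,1]$ that sum to at most $R$. Call $\theta\in Q$ *$s$-optimal for* $\xi\in\mathbb R^M$ if $(\theta'-\theta)^T(\xi-u)\le s$ for all $\theta'\in Q$. Every convex combination of members of $\operatorname{Opt}_t(\mathcal F)$ is $t$-optimal for $X$.

Let $\Theta\subseteq Q$ consist of the convex combinations of at most $\ell+1$ vectors $a$ whose weights are multiples of $1/G$. Then $|\Theta|\le(M^c(G+1))^{\ell+1}\le M^I$. Finally, let $Z$ be the largest number of points of $\Theta$ that are $t$-optimal for $X$ and have pairwise Euclidean distances at least

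$$\sigma:=\sqrt{R/(2^LG^3)}.$$

**Lemma 3.** *If $\operatorname{Opt}_t(\mathcal F)$ has $L$ members at pairwise distances at least $R/G$, then $Z\ge G^\ell/\ell!$.*

*Proof.* Let $a_1,\dots,a_L$ be their vectors. Group the coordinates $i$ into at most $2^L$ blocks according to the pattern $(a_{1i},\dots,a_{Li})$. Call a block large if it has at least $R/(2^LG)$ coordinates. The other blocks together have fewer than $R/G$ coordinates, so any two of the vectors differ on a large block.

Keep one coordinate from each large block. This projects the vectors onto $2^\ell$ distinct $0/1$ vectors. An affine space of dimension $d$ contains at most $2^d$ such vectors, because some $d$ coordinates determine its points. Hence $\ell+1$ of the projections are affinely independent.

The corresponding vectors have $\binom{G+\ell}{\ell}\ge G^\ell/\ell!$ convex combinations whose weights are multiples of $1/G$, and these have distinct projections. Any two of them therefore differ by at least $1/G$ throughout a large block, so their distance is at least $\sigma$. All are $t$-optimal for $X$. ∎

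**Lemma 4.** $\mathbb E Z\le2IM^2$.

*Proof.* Put

$$\eta=\sqrt{\delta/R},\qquad w=2V^{1/4}\ln^2M,\qquad s=t+2w,\qquad g_i=6^i\sqrt{s/\eta}.$$

By (3), $\eta\le\delta$ and $g_0^2=sR/\sqrt V\le R(G^{-8}+4G^{-4}\ln^2M)$. Thus $4g_I<\sigma$ for large $M$.

*Step 1: the tilt.* For $\zeta\in Q$, let $X^\zeta$ have independent $0/1$ entries with means $\mathbb EX_i+\eta\zeta_i$. Its likelihood ratio with respect to $X$ is $\Lambda=\prod_i(1+T_i)$. Under the law of $X$, the $T_i$ are independent and satisfy

$$\mathbb ET_i=0,\qquad|T_i|\le1,\qquad\mathbb ET_i^2=\frac{\eta^2\zeta_i^2}{\delta(1-\delta)}\le\frac{2\zeta_i}R.$$

For $|T|\le1$ we have $(1+T)^{I+2}\le1+(I+2)T+2^{I+2}T^2$, so $\mathbb E\Lambda^{I+2}\le\exp(2^{I+3})$. Splitting according to whether $\Lambda\le M$ gives, for every $W\subseteq\{0,1\}^M$,

$$\Pr(X^\zeta\in W)\le M\Pr(X\in W)+O(M^{-I-1}). \tag{4}$$

Generating $X_i$ and $X_i^\zeta$ from a common uniform variable gives $X^\zeta=X+Y$, where the $Y_i$ are mutually independent $0/1$ variables with means $\eta\zeta_i$.

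Bernstein's inequality bounds each tail, at deviation $\tau$, of a sum $S$ of independent $0/1$ variables with mean $\mu$ by $\exp(-\tau^2/(2\mu+2\tau/3))$. In particular,

$$\Pr\big(|S-\mu|>\lambda(\sqrt\mu+1)\big)\le2e^{-\lambda/3}\qquad(\lambda\ge1). \tag{5}$$

Apply (5) with $\lambda=\ln^2M$ to each of the sums $a^TY$, whose means are at most $\eta R=\sqrt V$. Except with probability $M^{-\Omega(\log M)}$, we get $|\theta^T(Y-\eta\zeta)|\le w$ for all the vectors $\theta=a$, and hence for all $\theta\in Q$. In that case, every point that is $t$-optimal for $X$ is $s$-optimal for $X^\zeta-\eta\zeta$.

Say that $(i,\zeta)$ is *hit* if some $\theta\in Q$ with $\|\theta-\zeta\|\le2g_i$ is $t$-optimal for $X$. Let $W_i(\zeta)$ be the set of $\xi\in\{0,1\}^M$ for which some $\theta\in Q$ with $\|\theta-\zeta\|\le2g_i$ is $s$-optimal for $\xi-\eta\zeta$. The coupling and (4) give

$$\Pr\big((i,\zeta)\text{ is hit}\big)\le M\Pr\big(X\in W_i(\zeta)\big)+M^{-I}. \tag{6}$$

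*Step 2: distant tilts give disjoint events.* Suppose $\xi\in W_i(\zeta)\cap W_i(\zeta')$, with witnesses $\theta,\theta'$. Adding the inequalities

$$(\theta'-\theta)^T(\xi-\eta\zeta-u)\le s,\qquad(\theta-\theta')^T(\xi-\eta\zeta'-u)\le s$$

gives $(\theta-\theta')^T(\zeta-\zeta')\le2g_0^2$. Hence $\|\zeta-\zeta'\|^2-4g_i\|\zeta-\zeta'\|\le2g_i^2$, and so $\|\zeta-\zeta'\|\le5g_i$.

*Step 3: choosing the tilts.* We use the standard ball-growing argument. Let $n_i(\theta)$ be the number of points of $\Theta$ within distance $g_i$ of $\theta$. For $0\le i<I$ put
$$\Theta_i=\{\theta\in\Theta:n_{i+1}(\theta)\le Mn_i(\theta)\}.$$
These sets cover $\Theta$, because $n_0\ge1$ and $n_I\le M^I$. Let $\mathcal N_i$ be a maximal subset of $\Theta_i$ with pairwise distances greater than $2g_i$.

We claim that each $\xi$ lies in $W_i(\zeta)$ for at most $M$ points $\zeta\in\mathcal N_i$. Among those points, let $\zeta_0$ minimize $n_i$. The balls of radius $g_i$ around them are disjoint, and by Step 2 they lie within distance $6g_i=g_{i+1}$ of $\zeta_0$. Their number is therefore at most $n_{i+1}(\zeta_0)/n_i(\zeta_0)\le M$.

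Summing (6) over $i<I$ and $\zeta\in\mathcal N_i$ shows that the expected number of such pairs that are hit is at most $I(M^2+1)$. Each point of $\Theta$ that is $t$-optimal for $X$ causes one of these pairs to be hit. Points at distance at least $\sigma>4g_I$ cause different pairs to be hit. So $Z$ is at most the number of hits. ∎

We now drop the assumption that $\mathcal F$ lies near $A_0$.

**Theorem 1 (Isolation).** *There is $K=K(c,C,\beta)$ such that, with probability at least $1-M^{-C}$, the family $\operatorname{Opt}_t(\mathcal F)$ splits into at most $K$ classes of diameter at most $M^\beta t^2/\delta$.*

*Proof.* Put $R_i=M/G^i$, and let $i^*=O(1/\beta)$ be the first index $i\ge0$ with $\delta R_i<G^{16}t^2$. For $A_0\in\mathcal F$ and $i<i^*$, let $\mathcal F(A_0,i)$ consist of the members of $\mathcal F$ within distance $R_i$ of $A_0$.

By Lemmas 3 and 4 and Markov's inequality, $\operatorname{Opt}_t(\mathcal F(A_0,i))$ has $L$ members at pairwise distances at least $R_{i+1}$ with probability at most

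$$2IM^2\,\ell!/G^\ell=O(M^{-C-c-2}).$$

With probability at least $1-M^{-C}$, this happens for no pair $(A_0,i)$.

Assume so. The members of $\operatorname{Opt}_t(\mathcal F)$ that lie in $\mathcal F(A_0,i)$ belong to $\operatorname{Opt}_t(\mathcal F(A_0,i))$. Taking a maximal separated subset covers them by fewer than $L$ families $\mathcal F(A,i+1)$, defined in the same way. Since $\mathcal F=\mathcal F(A_0,0)$, induction covers $\operatorname{Opt}_t(\mathcal F)$ by at most $L^{i^*}$ families of diameter at most $2R_{i^*}\le2G^{16}t^2/\delta\le M^\beta t^2/\delta$. ∎

**Corollary 1.** *Let $\mathcal P$ be obtained from any $M$ points of $\mathbb R^n$ by deleting a uniformly random set of $q$ of them, where $1\le q\le M/2$. Put $\delta=q/M$. With probability at least $1-M^{-n-1}$, the instance $\mathcal P$ is $(K,4M^\beta/\delta)$-isolated, where $K=K(n,\beta)$.*

*Proof.* Let $\mathcal F_\rho$ be the family of subsets of the $M$ points cut out by balls of squared radius at most $\rho$. Its largest count in $\mathcal P$ is $\nu(\rho)$. These families are nested and have at most $M^{n+2}$ members, so at most $M^{n+2}$ of them are distinct.

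First delete the points independently with probability $\delta$. Apply Theorem 1 with $c=n+2$ and $C=2n+6$ to every family and every integer $t\in[1,M]$. The total failure probability is at most $M^{-n-3}$. Rounding a real $t$ up costs a factor of at most $4$ in the diameter, and the case $t>M$ is trivial.

Now condition on exactly $q$ deletions. This is the most likely number, so the event has probability at least $1/(M+1)$. ∎

## 4 The Implementation

The forest is a hierarchy of cuttings obtained by random sampling (Clarkson 1987; Chazelle 1993). Exact counts at its nodes would be too expensive. We follow Matheny and Phillips (2021) and estimate the increments of the count along each path, with samples that thin out with depth.

Give each point of $\mathcal P$ an independent uniform label in $[0,1]$. For $E\subseteq\mathcal P$, let $E[\alpha]$ be the set of its points with label at most $\alpha$. Put $\lambda=\ln^2m$ and, for $1\le i\le j\le J$,

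$$\alpha_j=\min\Big\{1,\frac{4\lambda^2}{t_j}\Big\},\qquad\alpha_{ij}=\min\Big\{1,\frac{4J^2\lambda^2t_{i-1}}{t_j^2}\Big\}.$$

Call the labels *good* if

$$\big||E[\alpha]|-\alpha|E|\big|\le\lambda\big(\sqrt{\alpha|E|}+1\big) \tag{7}$$

for each of these rates $\alpha$ and each set $E$ of the form $\operatorname{Cr}(\Delta)$, $\operatorname{In}(\Delta')\setminus\operatorname{In}(\Delta)$ or $A(y)\oplus A(y')$. Here the simplices and points are arbitrary. Such a set is determined by the positions of at most $2n+4$ points relative to the hyperplanes $\partial H_p$, so there are only $m^{O(1)}$ of them. By (5), for every input the labels are good with probability $1-m^{-\Omega(\log m)}$. In this section we assume that they are.

### 4.1 Branching

Let $\Delta$ be a node of level $j-1$. Cut it by the hyperplanes $\partial H_p$ with $p\in\operatorname{Cr}(\Delta)[\alpha_j]$. Its children are the full-dimensional simplices of the barycentric subdivisions of the resulting polytopes.

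We use two facts about an arrangement of $s$ hyperplanes in general position in $\mathbb R^d$:

- The cells that meet the boundary of a convex set have $O(s^{d-1}\log s)$ faces in total (Aronov et al. 1993).
- The number of vertices separated from a given generic point by at most $l$ hyperplanes is $O(s^{\lfloor d/2\rfloor}(l+1)^{\lceil d/2\rceil})$ (Clarkson and Shor 1989).

**Lemma 5.** *Every node of level $j$ has $|\operatorname{Cr}(\Delta)|\le t_j$. The children of a node $\Delta$ of level $j-1$ can be computed from $\operatorname{Cr}(\Delta)[\alpha_j]$ in time $b^{O(1)}$. Moreover:*

*(a) for any $\rho$, at most $\lambda^{O(1)}b^n$ of them meet $S_\rho$;*

*(b) for any $y_0$, at most $\lambda^{O(1)}b^h$ of them have an interior point $y$ with $|A(y)\oplus A(y_0)|\le t_j$.*

*Proof.* The first claim holds for roots. A child $\Delta'$ has $\operatorname{Cr}(\Delta')[\alpha_j]=\emptyset$. If $\alpha_j=1$, then $\operatorname{Cr}(\Delta')$ is empty. Otherwise (7) forces $\alpha_j|\operatorname{Cr}(\Delta')|\le4\lambda^2$, that is, $|\operatorname{Cr}(\Delta')|\le t_j$.

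By (7), the sampled hyperplanes and the facet hyperplanes of $\Delta$ number $s=O(\lambda^2b)$. The polytopes are cells of their arrangement, and the children are found by enumeration in time $s^{O(1)}$.

Suppose first that the arrangement is in general position. Each cell then contributes $(n+1)!$ children per vertex, and each vertex belongs to $2^{n+1}$ cells. The first fact, with $d=n+1$, gives (a). For (b), replace $y_0$ by a generic point of $U(y_0)$. By (7), the cell containing $y$ is separated from $y_0$ by $O(\lambda^2)$ hyperplanes of the arrangement. The second fact gives (b), since $\lfloor(n+1)/2\rfloor=h$.

For a degenerate arrangement, identify equal hyperplanes and, for the count only, translate them by tiny generic amounts. Each bounded cell survives as a simple polytope whose normal fan refines the original one. Its number of complete flags, which is its number of barycentric simplices, therefore does not decrease. A further tiny perturbation achieves general position without changing the combinatorial type of these cells. The separations used in (b) are preserved. For (a), a closed cell that meets $S_\rho$ has interior points strictly on both sides of $S_{\rho+\tau}$ or of $S_{\rho-\tau}$, for a common small $\tau>0$. This too is preserved, and we apply the first fact to both surfaces. ∎

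### 4.2 Calculating the estimates

For a node $\Delta_j$ with ancestors $\Delta_0,\dots,\Delta_{j-1}$, put $E_i=\operatorname{In}(\Delta_i)\setminus\operatorname{In}(\Delta_{i-1})$ and

$$e(\Delta_j)=|\operatorname{In}(\Delta_0)|+\sum_{i=1}^j\frac{|E_i[\alpha_{ij}]|}{\alpha_{ij}}. \tag{8}$$

We have $E_i\subseteq\operatorname{Cr}(\Delta_{i-1})$, so $|E_i|\le t_{i-1}$. Term $i$ equals $|E_i|$ if $\alpha_{ij}=1$. Otherwise, by (7), its error is at most

$$\lambda\sqrt{t_{i-1}/\alpha_{ij}}+\lambda/\alpha_{ij}\le t_j/J.$$

For $j=J$ all rates equal $1$. Together with Lemma 5, this proves (2).

To perform iteration $j+1$, traverse the nodes of $\mathcal L_j$ and their ancestors from the roots down. At a node $\Delta_i$ keep the list $\operatorname{Cr}(\Delta_i)[\alpha_{i+1,j+1}]$. The root lists are obtained from the sets $\mathcal P_v$ in total time $O(m)$. The rates do not increase along a path, so one scan of a node's list yields a child's list and its term in (8). At a node of $\mathcal L_j$, the list also contains the sample needed for branching, because $\alpha_{j+1,j+1}\ge\alpha_{j+1}$.

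A list at level $i$ has length at most $t_i$, and by (7) its length is also $\lesssim(t_i/t_j)^2$. If $N_i$ nodes of level $i$ are traversed, the cost of the iteration is therefore

$$\lesssim m+\sum_{i=0}^jN_i\min\{t_i,(t_i/t_j)^2\}. \tag{9}$$

**Lemma 6.** *On every input, $\mathrm{Test}(\rho)$ takes time $\lesssim mk^{n-1}$. If $\mathcal P$ is $(K,\Gamma)$-isolated with $K$ constant, it takes time*

$$\lesssim\frac mk(\Gamma k)^{n/2}+k^h\,\Gamma^{n-h}. \tag{10}$$

*Proof.* Fix $0\le j<J$, and put $t=t_j\ge1$ and $D=50\Gamma t^2$. Every traversed node below a root meets $S_\rho$, so Lemma 5(a) gives $N_i\lesssim(m/k)(k/t_i)^n$. Since $n\ge2$ and $t_i\ge t$,

$$N_i(t_i/t)^2\lesssim(m/k)(k/t)^n. \tag{11}$$

This proves the first claim. For the second there are two cases.

*Case 1: $D>k/4$.* This includes $j=0$. Here $k/t=O(\sqrt{\Gamma k})$, so (11) is bounded by the first term of (10).

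*Case 2: $D\le k/4$.* We bound the contribution of one class of Lemma 2. Fix an interior point $y_0$ of one of its nodes. Then $|A(y_0)|\ge k-3t>D$, so $A(y)$ meets $A(y_0)$ for every interior point $y$ of a node in the class. The sets $\mathcal P_v$ of the two roots thus intersect, and so the class descends from only $O(1)$ roots.

Every ancestor of a node in the class has an interior point $y$ with $|A(y)\oplus A(y_0)|\le D$. At the levels with $t_i\ge D$, Lemma 5(b) therefore applies, and

$$N_i\lesssim(k/t_i)^h,\qquad N_it_i\lesssim k^h.$$

The last such level has $t_i<bD$. Using Lemma 5(a) below it, we get $N_i\lesssim(k/D)^h(D/t_i)^n$ when $t_i<D$. For these levels,

$$N_i(t_i/t)^2\lesssim(k/D)^h(D/t)^n\lesssim k^h\,\Gamma^{n-h}\,t^{n-2h}\le k^h\,\Gamma^{n-h}.$$

Substituting into (9) proves (10). ∎

### 4.3 Calculating the optimal radius

**Lemma 7.** *An optimal ball can be found within the time bounds of Lemma 6.*

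*Proof.* We use parametric search (Megiddo 1983). The forest and the estimates do not depend on $\rho$. The parameter enters only through the condition $\min_\Delta\varphi\le\rho\le\max_\Delta\varphi$. Call these two numbers the *critical values* of $\Delta$. They are computed in constant time.

Let $\rho^-\in(0,\rho^*)$ exceed all critical values in the forest that are smaller than $\rho^*$. We simulate $\mathrm{Test}(\rho^-)$ without knowing $\rho^-$. A child is a candidate exactly when $\min_\Delta\varphi<\rho^*\le\max_\Delta\varphi$. In each iteration, sort the critical values of the generated children and use binary search to find the smallest one that is at least $\rho^*$, if there is one. This determines the candidates with $O(\log m)$ calls to $\mathrm{Test}$. Values outside $[0,\bar r^2]$ need no call.

We claim that the least value found over all iterations is $\rho^*$. Apply Lemma 1 to an optimal point. Every point of the leaf $\Delta_J$ is a feasible ball, so $\min_{\Delta_J}\varphi=\rho^*$. Let $j\ge1$ be the first index with $\min_{\Delta_j}\varphi=\rho^*$. The nodes $\Delta_1,\dots,\Delta_{j-1}$ satisfy $\min\varphi<\rho^*\le\max\varphi$ and are not pruned. The simulated test never answers yes. Hence $\Delta_j$ is generated, which proves the claim.

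Finally, run $\mathrm{Test}(\rho^*)$ and minimize $\varphi$ over the candidate that causes the answer yes. The minimizer is an optimal ball. ∎

## 5 Complexity results

**Theorem 2.** *For every fixed $n\ge2$ and $\epsilon>0$ there is a randomized algorithm that, on every input, returns an exact minimum $k$-covering ball with probability $1-m^{-\Omega(\log m)}$. Its expected time is always $O(m^{1+\epsilon}k^{n-1})$. It also satisfies the following bounds, whose constants depend only on $n$ and $\epsilon$.*

*(i) If the points are drawn independently from any probability distribution on $\mathbb R^n$, the expected time is*
$$O\big(m^\epsilon\,(mk^{n/2-1}+k^{\lceil n/2\rceil})\big).$$

*(ii) If the points are obtained from any $M$ points by deleting $q$ of them uniformly at random, where $1\le q\le M/2$, then with $\delta=q/M$ the expected time is*
$$O\Big(m^\epsilon\Big(\frac{mk^{n/2-1}}{\delta^{n/2}}+\frac{k^{\lceil n/2\rceil}}{\delta^{\lfloor n/2\rfloor}}\Big)\Big).$$

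*Proof.* We may assume $\epsilon<1$. Take $\beta$ to be a sufficiently small multiple of $\epsilon$. After the initialization, run the algorithm of Lemma 7 for at most $m^{n+1}$ steps. If the labels are good, it returns an optimal ball in time $O(m^{1+\epsilon}k^{n-1})$, before this limit is reached. Bad labels have probability $m^{-\Omega(\log m)}$ and contribute $O(1)$ to the expected time.

In (ii), Corollary 1 shows that the input is $(K,\Gamma)$-isolated with $\Gamma=4M^\beta/\delta\lesssim1/\delta$, except with probability $M^{-n-1}$. The exceptional inputs contribute $O(1)$ to the expected time of the search. For the others, (10) gives the bound.

For (i), draw $2m$ independent points and delete $m$ of them at random. The remaining points are an independent sample of size $m$. Apply (ii) with $\delta=1/2$, conditionally on the $2m$ points. ∎

The next result explains the exponent $n/2$: a sample of size $m$ can encode an arbitrary instance of size about $\sqrt m$.

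**Theorem 3.** *Let $\mathcal X$ be any $N\ge2$ points of $\mathbb R^n$, and let $1\le\kappa\le N$. Put*
$$w=2\lceil5(n+3)\kappa\ln N\rceil,\qquad m=Nw,\qquad k=(\kappa-\tfrac12)w.$$
*If $\mathcal P$ consists of $m$ independent uniform draws from $\mathcal X$, then with probability at least $1-1/N$ the problems $MB_k(\mathcal P)$ and $MB_\kappa(\mathcal X)$ have the same feasible balls.*

*Consequently, for $a\ge1$, an algorithm with expected time $O(m^{1+\epsilon}k^{a-1})$ on samples from every distribution yields a randomized algorithm with expected time $O(N^{1+3\epsilon}\kappa^{2a-1})$ on every instance.*

*Proof.* If a ball covers $i$ points of $\mathcal X$, its count in $\mathcal P$ is binomial with mean $iw$. The ball is feasible for only one of the problems if $i\le\kappa-1$ and the count is at least $k$, or if $i\ge\kappa$ and the count is less than $k$. These events are most likely for $i=\kappa-1$ and $i=\kappa$, respectively. By Bernstein's inequality, each has probability at most

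$$\exp\Big(-\frac{w^2/4}{2\kappa w+w/3}\Big)\le e^{-w/(10\kappa)}\le N^{-n-3}.$$

Balls cut out at most $N^{n+2}$ subsets of $\mathcal X$, which proves the first claim. The second follows from $m=O(N^2\log N)$ and $mk^{a-1}=O(N\kappa^{2a-1}\log^aN)$. ∎

For $a=n/2$ this gives the known worst-case exponent $n-1$, and any smaller $a$ would improve it. The first term of Theorem 2(i) dominates when $n$ is even or $k\le m^{2/3}$. For odd $n$ and larger $k$, a gap of $k^{3/2}/m\le\sqrt m$ remains.

We finish with the application to linear classification, where the exponent is $n/2$ in every dimension.

**Corollary 2.** *Fix $n\ge2$ and $\epsilon>0$. Given $m$ independent pairs $(p_i,l_i)$ from any distribution on $\mathbb R^n\times\{\pm1\}$, an affine halfspace with the fewest misclassified pairs can be found in expected time $O(m^{n/2+\epsilon})$, with error probability $m^{-\Omega(\log m)}$.*

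*Proof.* For $y=(x,z)$ let $A(y)=\{i:l_i(p_i^Tx+z)>0\}$. We must maximize $|A(y)|$, and by scaling we may restrict $y$ to the boundary of $[-1,1]^{n+1}$. As roots take the $O(1)$ simplices of a triangulation of this boundary, and put $t_0=m$. Each root has dimension $n$ and lies in none of the hyperplanes.

Build the forest as before. To decide whether $\max|A(y)|\ge k$, run $\mathrm{Test}$ with every child as a candidate. The maximum is attained on a relatively open set, hence at an interior point of a leaf. The ancestors of that leaf replace the path of Lemma 1, and the proof of Lemma 2 holds with $y_\Delta$ interior to $\Delta$. Theorem 1, applied as in Corollary 1 to the single family of sets $A(y)$ on $2m$ samples, gives isolation with $\Gamma\lesssim1$.

The arrangements now have dimension $n$. So each node has at most $\lambda^{O(1)}b^n$ children in all, and Lemma 5(b) holds with exponent $\lfloor n/2\rfloor$ for generic $y_0$ in the same root. We bound (9) for each root and class, with $t$ and $D$ as in Lemma 6.

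If $D>m$, the terms are $\lesssim(m/t)^n\lesssim m^{n/2}$. Otherwise the levels with $t_i\ge D$ contribute $\lesssim m^{\lfloor n/2\rfloor}$, and the remaining levels contribute

$$\lesssim(m/D)^{\lfloor n/2\rfloor}(D/t)^n\le(mD/t^2)^{n/2}\lesssim m^{n/2}.$$

Binary search on $k$ finds the optimum, and an interior point of the successful candidate gives the halfspace. Bad labels and exceptional inputs are handled as in Theorem 2. ∎

## References

Aronov B, Har-Peled S (2008) On approximating the depth and related problems. SIAM J Comput 38.

Aronov B, Pellegrini M, Sharir M (1993) On the zone of a surface in a hyperplane arrangement. Discrete Comput Geom 9.

Beier R, Vöcking B (2006) Typical properties of winners and losers in discrete optimization. SIAM J Comput 35.

Cavaleiro M, Alizadeh F (2017a) A faster dual algorithm for the Euclidean minimum covering ball problem. arXiv:1706.10256.

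Cavaleiro M, Alizadeh F (2017b) A branch-and-bound algorithm for the minimum radius $k$-enclosing ball problem. arXiv:1707.03387.

Chatterjee S (2019) A general method for lower bounds on fluctuations of random variables. Ann Probab 47.

Chazelle B (1993) Cutting hyperplanes for divide-and-conquer. Discrete Comput Geom 9.

Clarkson KL (1987) New applications of random sampling in computational geometry. Discrete Comput Geom 2.

Clarkson KL, Shor PW (1989) Applications of random sampling in computational geometry, II. Discrete Comput Geom 4.

Datta A, Lenhof HP, Schwarz C, Smid M (1995) Static and dynamic algorithms for $k$-point clustering problems. J Algorithms 19.

Dearing PM, Zeck CR (2009) A dual algorithm for the minimum covering ball problem in $\mathbb R^n$. Oper Res Lett 37.

Eppstein D, Erickson J (1994) Iterated nearest neighbors and finding minimal polytopes. Discrete Comput Geom 11.

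Har-Peled S, Mazumdar S (2005) Fast algorithms for computing the smallest $k$-enclosing circle. Algorithmica 41.

Har-Peled S, Raichel B (2015) Net and prune: a linear time algorithm for Euclidean distance problems. J ACM 62.

Matheny M, Phillips JM (2021) Approximate maximum halfspace discrepancy. arXiv:2106.13851.

Matoušek J (1995) On geometric optimization with few violated constraints. Discrete Comput Geom 14.

Megiddo N (1983) Applying parallel computation algorithms in the design of serial algorithms. J ACM 30.

Petručeņa K (2026) On a unit ball placement problem: covering the most points in fixed dimension. arXiv:2611.41110.

Röglin H, Teng SH (2009) Smoothed analysis of multiobjective optimization. Proc 50th IEEE FOCS.

Shenmaier V (2015) Complexity and approximation of the smallest $k$-enclosing ball problem. European J Combin 48.
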